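# Approximating the LP Relaxation of MRFs with Attractive and Repulsive Potts Potentials in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard LP relaxation of MAP inference in Markov random fields (MRFs) with any number of labels, arbitrary unary terms, and both attractive and repulsive Potts edges. Solving it exactly is as hard as general linear programming. We show that if all terms are nonnegative and have polynomially bounded integer weights, it can be solved to relative accuracy $\varepsilon$, up to an inverse-polynomial additive error, in deterministic time $N^{1+o(1)}\varepsilon^{-O(1)}$. Here $N$ is the size of the graph times the number of labels. The result extends to "selfish" potentials with one sign per edge, at a cost polynomial in the ratio of the attraction strengths on an edge, and to approximately satisfied global linear constraints. We also prove a dichotomy for fixed finite families of nonnegative pairwise potentials that are invariant under renaming labels. Either such an algorithm exists, or approximating the relaxation is as hard as solving general linear programs.

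## 1 Introduction

Most lower bounds used in MAP inference come from one linear program, and the cost of solving it limits the models that can be handled. In this paper we ask whether it can be solved about as fast as a single graph cut when some edges repel.

Let $G=(\mathcal V,\mathcal E)$ be a graph whose nodes take labels $t_j\in\{1,\dots,P\}$, $P\ge3$. We consider the problem

$$\sum_{j\in\mathcal V}\theta_j(t_j)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(t_i,t_j)\to\min_t \tag{1}$$

with nonnegative potentials. Its LP relaxation assigns a distribution $y_j$ to every node and a coupling of $y_i$ and $y_j$ to every edge, and minimizes the expected energy. We denote its value by $\mathrm{LP}$.

With two labels the relaxation is solved by one maximum flow computation, known as QPBO [1], and hence in almost-linear time for polynomially bounded weights [3]. Osokin, Vetrov and Kolmogorov [10] split an attractive multi-label energy into one binary problem per label. Vetrov and Osokin [13] extended this decomposition to repulsive edges by means of QPBO. In both methods the labels are tied together only by the constraints $\sum_p y_{jp}=1$, which are enforced by subgradient ascent.

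These constraints carry the whole difficulty. Průša and Werner [11] showed that even the attractive Potts relaxation is as hard as an arbitrary linear program. General solvers such as [4] take at least quadratic time. Message passing [8] may stop short of the optimum. The guarantees of accelerated methods [7, 9] are additive, so for a given relative error their bounds grow with the ratio of the total weight to $\mathrm{LP}$. This ratio is large when most terms can be satisfied, or when some terms act as hard constraints.

We obtain relative accuracy in almost-linear time (Theorem 2). We know of no earlier bound of this kind for multi-label energies with repulsive edges. The method keeps the order relations between label indicators exact, as QPBO does. It allows the constraints that tie the labels together to fail by a small fraction of their *smallest* term. Applying one fixed nonlinear function to every marginal then removes this error.

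The algorithmic part is a general statement about linear programs (Theorem 1). It combines exact network constraints with inequalities that are satisfied up to a factor $1+\varepsilon$. Its closest predecessors are the mixed packing and covering algorithms [14], in which one side of each inequality is constant and there is no network, and the flow algorithms [2, 3]. From the latter we take the power barrier, the $\ell_1$ descent scheme and a data structure.

Section 2 presents the method. Section 3 adds global constraints. Section 4 determines the label-symmetric families of potentials for which such a result is possible.

## 2 Order Preserving Label Decomposition

### 2.1 The relaxation for selfish potentials

A selfish potential [13] vanishes when its two labels differ. We assume that it has one sign on each edge. A *repulsive* edge has

$$\theta_{ij}(p,q)=C_{ij,p}\,[p=q],\qquad C_{ij,p}\ge0.$$

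An *attractive* edge has the potential $-C_{ij,p}[p=q]$ with $C_{ij,p}>0$. After moving unary terms we write it in the nonnegative form

$$\theta_{ij}(p,q)=\tfrac12(C_{ij,p}+C_{ij,q})\,[p\ne q].$$

The unary terms $\theta_{jp}=\theta_j(p)$ are made nonnegative by adding constants. Relative errors always refer to this form. Let $\kappa\ge1$ bound the ratios $C_{ij,p}/C_{ij,q}$ on every attractive edge. For Potts potentials $\kappa=1$.

Minimizing over the couplings turns the relaxation into the minimization of

$$E(Y)=\sum_{j,p}\theta_{jp}y_{jp}+\sum_{(i,j)\text{ attr.}}\sum_p\frac{C_{ij,p}}2|y_{ip}-y_{jp}|+\sum_{(i,j)\text{ rep.}}\sum_pC_{ij,p}(y_{ip}+y_{jp}-1)_+ \tag{2}$$

over the node distributions. This is the observation behind [10, 13].¹ On an attractive edge the diagonal $\min(y_{ip},y_{jp})$ is attainable and optimal. On a repulsive edge at most one of the lower bounds $d_p=(y_{ip}+y_{jp}-1)_+$ on the diagonal is positive. The remaining masses satisfy $(y_{ip}-d_p)+(y_{jp}-d_p)\le1-\sum_qd_q$, which is Hall's condition for coupling them off the diagonal.

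¹ *The sign assumption matters. Take the values $-1$ at $(1,1)$ and $+1$ at $(2,2)$, with both marginals uniform on $\{1,2\}$. Every coupling costs $0$, whereas treating the labels separately gives $-1/2$.*

### 2.2 Linear systems with exact order constraints

Let $x\in[0,1]^n$. A *literal* is $x_k$ or $1-x_k$. A *slack* is a literal or a difference of two literals. We consider systems

$$s_e\ge0\ \text{ for all listed slacks},\qquad p_k(s)\le c_k(s)\ \text{ for all rows }k, \tag{3}$$

where $p_k$ and $c_k$ are affine functions of the listed slacks, with nonnegative coefficients and constant terms. All literals are listed. The size of the system is the number of its slacks and nonzero coefficients.

**Theorem 1** *Let system (3) have size $N$ and coefficients with $O(\log N)$ bits, and let $N\le U\le N^{O(1)}$. Suppose that a point $x^0$ with all slacks at least $1/U$ is given. For $0<\varepsilon<1$, a deterministic algorithm running in time $N^{1+o(1)}\varepsilon^{-O(1)}$ either correctly reports that (3) has no solution, or finds $x$ such that*

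$$s_e\ge0\ \text{ for all }e,\qquad p_k(s)\le(1+\varepsilon)\,c_k(s)+1/U\ \text{ for all }k.$$

The rest of this subsection proves the theorem. If $\varepsilon<1/N$, any polynomial-time LP algorithm suffices, so let $\varepsilon\ge1/N$. We assume that an exact solution $x^*$ exists. If one of the progress guarantees below fails, the algorithm reports infeasibility.

**Normalization.** We first shorten the rows. Let $\Lambda$ be the sum of all coefficients. Replace two summands $as+a's'$ of $p_k$ by $\Lambda t$, where $t$ is a new variable, and add the row $as+a's'\le\Lambda t$. Do the same in $c_k$ with the opposite inequality. Repeating this along balanced binary trees gives rows of constant length. The new variables start at $1/2$. Multiplicative errors accumulate over $O(\log N)$ levels and additive errors over $O(N)$ rows. We compensate by decreasing $\varepsilon$ and increasing $U$ by these factors.

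Next we double the variables as in [1]. Give each literal $\ell$ its own potential $\pi_\ell$, write $\bar\ell=1-\ell$, and add a ground potential $\pi_0$.

- Replace the slack $\ell$ by the mean of the two slacks $\pi_\ell-\pi_0$ and $1+\pi_0-\pi_{\bar\ell}$.
- Replace the slack $\ell-\ell'$ by the mean of the two slacks $\pi_\ell-\pi_{\ell'}$ and $\pi_{\bar\ell'}-\pi_{\bar\ell}$.

Old points give new ones by $\pi_\ell=\ell$, $\pi_0=0$. New points give old ones by $\ell=(\pi_\ell+1-\pi_{\bar\ell})/2$. Each slack is now an edge of a connected graph, and it is at most $1$ whenever all slacks are nonnegative. Using parallel edges, we let each edge occur in at most one row.

Finally, discard rows that are constant or have $p_k\equiv0$, and add a sufficiently small inverse polynomial to every $c_k$. This lets us move $x^*$ an inverse-polynomial fraction of the way towards $x^0$. After enlarging $U$ polynomially, we have:

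- there are $m=O(N)$ edges and at most $m$ rows, and $U\ge\max(m,1/\varepsilon)$;
- $p_k\le U$ and $1/U\le c_k\le U$ whenever $s\ge0$;
- all slacks are at least $1/U$ at both $x^0$ and $x^*$.

It remains to reach $p_k\le(1+\varepsilon)^2c_k$ for all $k$, and then rescale $\varepsilon$.

**The potential function.** Put $\alpha=1/\log_2U$ and $q=\lceil K\varepsilon^{-1}\ln U\rceil$, where $K$ is a large constant. For a multiplier $M>0$ define

$$F_k=\frac{p_k^{\,q}}{c_k^{\,q-1}},\qquad F=\sum_kF_k,\qquad \Phi=MF+\frac1\alpha\sum_es_e^{-\alpha}.$$

If edge $e$ has coefficient $a_e$ in $p_k$ and coefficient $b_e$ in $c_k$, set

$$g_e=\frac{\partial\Phi}{\partial s_e}=MF_k\Big(\frac{qa_e}{p_k}-\frac{(q-1)b_e}{c_k}\Big)-s_e^{-1-\alpha},\qquad u_e=qMF_k\Big(\frac{a_e}{p_k}+\frac{b_e}{c_k}\Big)+s_e^{-1-\alpha}.$$

For an edge in no row only the last terms are present. Note that $u_e\ge1/s_e$. Let $H=(q+1)mU(1+\varepsilon)^q$.

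**Lemma 1** *Let $s>0$, let $s^*$ be the slacks of $x^*$, and put $\Delta=s^*-s$. If $F\ge4H$ and $MF>16m$, then*

$$\sum_eg_e\Delta_e<-\frac1{4q}\sum_eu_e|\Delta_e|.$$

*Proof.* We bound $\sum_e\big(g_e\Delta_e+u_e|\Delta_e|/(4q)\big)$. Write $p,c$ and $p^*,c^*$ for the two sides of row $k$ at $s$ and at $s^*$. We have $\sum a_e\Delta_e=p^*-p$ and $\sum a_e|\Delta_e|\le p^*+p$, and likewise for $c$. Hence the row contributes at most

$$MF_k\Big[\big(q+\tfrac14\big)\frac{p^*}{p}-\big(q-\tfrac54\big)\frac{c^*}{c}-\frac12\Big].$$

If $p\ge(1+\varepsilon)c$, then $p^*\le c^*$ and $q\varepsilon\ge3$ show that the bracket is at most $-1/2$. Otherwise $F_kp^*/p=(p/c)^{q-1}p^*\le(1+\varepsilon)^qU$. So all rows together contribute at most $M(H-F/2)\le-MF/4<-4m$.

The barrier term of edge $e$ contributes $s_e^{-1-\alpha}\big(-\Delta_e+|\Delta_e|/(4q)\big)$, which is nonpositive if $\Delta_e\ge0$. If $\Delta_e<0$, then $s_e\ge1/U$ and $|\Delta_e|\le s_e$, so the contribution is at most $2U^\alpha=4$. ∎

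**Finding descent steps.** We use the deterministic min-ratio cut data structure of van den Brand et al. [2, Section 3]. It acts on a connected graph with $O(m)$ edges that carries node potentials, capacities $u_e$ with $|\log u_e|\le(\log m)^{O(1)}$, and gradients $g_e$. (In [2] the gradients are summed at the nodes.) Let $\rho$ be the minimum of $\sum g_e\Delta_e/\sum u_e|\Delta_e|$ over all nonzero $\Delta$ induced by a change of potentials. For some $A=m^{o(1)}$, the structure is initialized in time $mA$ and supports the following in amortized time $A$ per operation or reported edge.

- It changes $g_e$ and $u_e$ on an edge, or returns a potential.
- It maintains an implicit node set $S$ and numbers $\bar g,\bar u$ with $\bar g/\bar u\le\rho/A$. For the change $\Delta$ induced by the indicator of $S$, they satisfy $\bar g=\sum g_e\Delta_e$ and $\bar u\ge\sum u_e|\Delta_e|$.
- It raises the potentials on $S$ by a given amount of at most $1/\bar u$. It then reports every edge whose potential difference has moved by $\lambda/u_e$ or more since that edge was last updated or reported. Here $\lambda$ is a fixed threshold, and $t$ such steps report at most $At/\lambda$ edges.

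Take $\lambda=1/(KAq^2)$. We store for each edge a recent value $\tilde s_e$ of its slack. From these values we compute $\tilde F,\tilde g,\tilde u$, and pass $\tilde g,\tilde u$ to the structure. Starting from $x^0$ and $M=1/F(x^0)$, repeat:

1. If $\tilde F\le8H$, stop.
2. Otherwise, if $M\tilde F\le40m$, double $M$, refresh all stored slacks and rebuild the structure.
3. Otherwise, raise the potentials on $S$ by $\lambda/\bar u$. Refresh every reported edge together with the other edges of its row.

Since $\tilde u_e\ge1/\tilde s_e$, we have $|s_e-\tilde s_e|\le2\lambda\tilde s_e$ at all times, including along a step. Thus the slacks stay positive. Moreover, each $F_k$, and each summand of $g_e$ and $u_e$, is within a factor $1+O(q\lambda)$ of its stored value. In particular,

$$\tilde F/2\le F\le2\tilde F,\qquad |g_e-\tilde g_e|+|u_e-\tilde u_e|=O(q\lambda)\,\tilde u_e.$$

In step 3, Lemma 1 therefore applies and gives $\rho\le-1/(8q)$. The step decreases $\Phi$ by at least

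$$\lambda\Big(\frac1{8Aq}-O(q\lambda)\Big)\ge\frac{\lambda}{16Aq}.$$

Initially $M\ge U^{-O(q)}$, and step 2 is executed only when $M\le5m/H$. So it is executed $O(q\log U)$ times, and each execution increases $\Phi$ by at most $80m$. The potential starts at $O(m\log U)$ and is nonnegative. Hence step 3 is executed $O(mA^2q^4\log U)$ times, and the total time is $m^{1+o(1)}\varepsilon^{-O(1)}$.

Throughout the run $\Phi\le U^{O(1)}$. This gives $s_e\ge U^{-O(\log U)}$ and $1\le u_e\le U^{O(\log U)}$, as the structure requires. The estimates tolerate errors $O(\lambda\tilde u_e)$ in $\tilde g_e$ and $\tilde u_e$, and rounding each step length down to a power of two. Numbers with $(q\log U)^{O(1)}$ bits therefore suffice.

At termination $(p_k/c_k)^q=F_k/c_k\le16HU$. By the choice of $q$ this gives $p_k\le(1+\varepsilon)^2c_k$, and Theorem 1 is proved. ∎

### 2.3 Decomposition of the label constraints

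It is not enough to treat $\sum_py_{jp}=1$ as a pair of rows. On a long path of nodes with two usable labels each, the errors would add up. We need an error that vanishes when only two labels are in use.

Fix a sufficiently small $\beta>0$, assume $U\ge P/\beta$, and put $\eta=\beta/\ln U$. We will always apply Theorem 1 with accuracy $\eta/4$. Each row then satisfies

$$p_k-c_k\le\tfrac\eta4\min(p_k,c_k)+1/U. \tag{4}$$

**Comparisons.** A *comparison* is an inequality $\ell-\ell'\le h^+-h^-$. Here $\ell$ and $\ell'$ are literals or $0$, and $h^\pm$ are nonnegative combinations of literals. Write $\bar h=h^++h^-$. We encode it by a new variable $v$, the slacks $\ell-v$ and $\ell'-v$, and the rows

$$\ell-v\le h^+,\qquad(\ell-v)+h^-\le(\ell'-v)+h^+.$$

If the comparison holds, then $v=\min(\ell,\ell')$ satisfies these conditions. Conversely, in an approximate solution the first row bounds the left side of the second by $2\bar h+1/U$. So (4) gives

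$$\ell-\ell'\le h^+-h^-+\eta\bar h+2/U. \tag{5}$$

If $\ell$ or $\ell'$ is $0$, the comparison is itself a row, and (5) follows directly from (4). The error in (5) does not depend on the sizes of $\ell$ and $\ell'$.

**Nodes.** For each node we introduce variables $r_k$ for the partial sums $y_1+\dots+y_k$, identifying $r_1$ with $y_1$ and $1-r_{P-1}$ with $y_P$. The label constraint says that each of the $P-2$ triples

$$(r_{k-1},\ y_k,\ 1-r_k),\qquad k=2,\dots,P-1,$$

sums to one. For every ordering $(a,b,c)$ of every triple, the *covering form* imposes the comparison $(1-a)-b\le c$. The *packing form*, which is needed only in Section 4, imposes $b-(1-a)\le-c$ instead. Both forms also contain the rows $\sum_py_p\le1$ and $1\le\sum_py_p$.

A starting point for Theorem 1 is obtained by setting all variables $v$ to $1/4$ and all other variables to $1/2$.

**Repair.** Let $\tau=\eta$ in the covering form and $\tau=-\eta$ in the packing form. Define the increasing function

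$$\varphi(x)=\tfrac12(2x)^{1/(1+\tau)}\quad(0\le x\le\tfrac12),\qquad\varphi(1-x)=1-\varphi(x).$$

On $[1/U,1-1/U]$ its derivative is $1+O(\beta)$, and $\varphi(1/U)=O(1/U)$. Therefore

$$|\varphi(x)-\varphi(x')-(x-x')|=O(\beta|x-x'|+1/U). \tag{6}$$

**Lemma 2** *Let $1\ge a\ge b\ge c\ge0$. If $\tau>0$ and $a+b+(1+\tau)c\ge1$, then $\varphi(a)+\varphi(b)+\varphi(c)\ge1$. If $\tau<0$ and $a+b+(1+\tau)c\le1$, then $\varphi(a)+\varphi(b)+\varphi(c)\le1$.*

*Proof.* If $c=0$, or if $\tau>0$ and $a+b\ge1$, the claim follows from monotonicity and symmetry. In the remaining cases $0<c\le b\le1/2$ and $[b,1-a]\subseteq[c,1-c]$. Observe that

$$\varphi(c)=(1+\tau)\,c\,\varphi'(c),\qquad 1-\varphi(a)-\varphi(b)=\int_b^{1-a}\varphi'(x)\,dx.$$

For $\tau>0$ the interval of integration has length at most $(1+\tau)c$, and $\varphi'\le\varphi'(c)$ on it. So the integral is at most $\varphi(c)$. For $\tau<0$ both inequalities are reversed. ∎

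Given the output of Theorem 1, we define the node distributions

$$\hat y_{jp}=\varphi(y_{jp})/\sigma_j,\qquad\sigma_j=\sum_p\varphi(y_{jp}). \tag{7}$$

**Lemma 3** *We have $\sigma_j=1+O(\beta)$ and $|\hat y_{jp}-y_{jp}|=O(\beta y_{jp}+1/U)$. In the covering form $\sigma_j\ge1-O(P/U)$, and in the packing form $\sigma_j\le1+O(P/U)$. Every comparison satisfies*

$$\varphi(\ell)-\varphi(\ell')\le h^+-h^-+O(\beta\bar h+1/U), \tag{8}$$

*where $h^\pm$ keep their original values.*

*Proof.* The first two claims follow from (6) and the two rows on $\sum_py_{jp}$.

For the one-sided bounds, order each triple so that $a\ge b\ge c$. By (5), the hypothesis of Lemma 2 holds up to $2/U$. It becomes exact after raising $a$ by $2/U$ in the covering form, or lowering all three numbers by $2/U$ in the packing form, with truncation to $[0,1]$. By (6) this changes the values of $\varphi$ by $O(1/U)$. Now add the conclusions of Lemma 2 over all triples and use $\varphi(r_k)+\varphi(1-r_k)=1$.

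Finally, (6) bounds $\varphi(\ell)-\varphi(\ell')$ by $d+K\beta|d|+O(1/U)$, where $d=\ell-\ell'$ and $K$ is a constant. For small $\beta$ this expression increases with $d$, so substituting (5) gives (8). ∎

Evaluating $\varphi$ to precision $1/U$ does not affect these estimates.

### 2.4 Approximation of the LP bound

**Theorem 2** *Fix a constant $c$ and let $N=P(|\mathcal V|+|\mathcal E|)$. Suppose that the energy has the form of Section 2.1, with all $\theta_{jp}$ and $C_{ij,p}$ integers in $[0,N^c]$. For $0<\varepsilon<1$, one can deterministically find node distributions $\hat Y$ with*

$$E(\hat Y)\le(1+\varepsilon)\,\mathrm{LP}+N^{-c} \tag{9}$$

*in time $N^{1+o(1)}(\kappa/\varepsilon)^{O(1)}$.*

*Proof.* If $\kappa/\varepsilon>N$, use a polynomial-time LP algorithm. Otherwise take $\beta$ to be a small constant times $\varepsilon/\kappa$, and $U$ a large power of $N$. Put every node in the covering form. We omit the edge index from the notation.

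For a repulsive edge, introduce variables $z_p$ and comparisons $y_{ip}-(1-y_{jp})\le z_p$. Its cost is $\sum_pC_pz_p$.

For an attractive edge, introduce variables $a_p,b_p$. Impose $y_{ip}-y_{jp}=a_p-b_p$ by two comparisons, and $\sum_pa_p=\sum_pb_p$ by two rows. Its cost is $\frac12\sum_pC_p(a_p+b_p)$.

Add one row stating that the sum of the unary and edge costs is at most $T$. The system has size $O(N)$, and by (2) it has an exact solution whenever $T\ge\mathrm{LP}$. A report of infeasibility therefore implies $T<\mathrm{LP}$. Bisection with $O(\log N)$ calls to Theorem 1 yields an approximate solution for some $T\le\mathrm{LP}+1/U$. Define $\hat Y$ by (7).

By Lemma 3, a repulsive edge satisfies

$$\hat y_{ip}+\hat y_{jp}-1\le\varphi(y_{ip})-\varphi(1-y_{jp})+O(P/U)\le(1+O(\beta))z_p+O(P/U).$$

For an attractive edge put $D=\sum_p(a_p+b_p)$. The two comparisons give

$$\varphi(y_{ip})-\varphi(y_{jp})=a_p-b_p+O\big(\beta(a_p+b_p)+1/U\big).$$

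Summing over $p$ and using the two rows, we get $|\sigma_i-\sigma_j|=O(\beta D+P/U)$. Moreover,

$$\hat y_{ip}-\hat y_{jp}=\frac{\varphi(y_{ip})-\varphi(y_{jp})+(\sigma_j-\sigma_i)\hat y_{jp}}{\sigma_i}.$$

The product $D\max_pC_p$ is at most $2\kappa$ times the cost of the edge. Hence the term of this edge in $E(\hat Y)$ is at most $1+O(\kappa\beta)$ times its cost, plus $O(N^cP/U)$.

The unary terms are covered by Lemma 3. Applying (4) to the cost row, we obtain

$$E(\hat Y)\le(1+O(\kappa\beta))\,T+N^{c+O(1)}/U,$$

which implies (9). ∎

In particular, $(E(\hat Y)-N^{-c})/(1+\varepsilon)$ is a valid lower bound on the minimum of (1), and it is at least $(\mathrm{LP}-N^{-c})/(1+\varepsilon)$.

## 3 Global constraints

As in [10, 13], we may constrain linear statistics of the indicators, such as the areas of the classes:

$$\sum_{j,p}v^k_{jp}\,y_{jp}\le d^k. \tag{10}$$

The coefficients may have either sign, and an equality is written as two inequalities.

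**Theorem 3** *In the setting of Theorem 2, add any number of constraints (10) with integer data of absolute value at most $N^c$, and count their nonzero coefficients in $N$. Suppose that the constrained relaxation is feasible, and let $\mathrm{LP}$ be its value. Within the same time bound one can find $\hat Y$ satisfying (9) and, for every $k$,*

$$\sum_{j,p}v^k_{jp}\hat y_{jp}\le d^k+\varepsilon\Big(\sum_{j,p}|v^k_{jp}|\hat y_{jp}+|d^k|\Big)+N^{-c}.$$

*Proof.* Move the negative terms of each constraint to the other side, and add it as a row to the system of Theorem 2. Inequality (4) bounds its violation at $Y$. The bound on $|\hat y_{jp}-y_{jp}|$ in Lemma 3 transfers this to $\hat Y$. ∎

## 4 Other potentials and discussion

**A dichotomy.** Fix $P\ge3$ and a finite set $\Gamma$ of nonnegative rational $P\times P$ tables. We call $\Gamma$ *label-symmetric* if it is closed under applying the same permutation to rows and columns. A $\Gamma$-energy has arbitrary nonnegative unary terms, and each of its pairwise terms is a nonnegative multiple of a table in $\Gamma$.

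The *core* of a table consists of the rows and columns that contain a zero. We distinguish three types of tables.

- A *matching* has one zero in each row and column of its core. All potentials that vanish exactly on the diagonal are of this type.
- A *co-matching* has at most one nonzero entry in each row and column of its core. Repulsive selfish potentials are of this type.
- A *fan* has zeros that fill either its whole core, or exactly one row together with one column of its core.

Matchings and fans are the "0/1/all" patterns of Cooper, Cohen and Jeavons [5].

**Theorem 4** *Let $\Gamma$ be label-symmetric and let $c$ be a constant.*

*(a) Suppose that $\Gamma$ consists of matchings and co-matchings, or that it consists of matchings and fans. For $\Gamma$-energies with $N$ nodes and edges, and with integer weights and unary terms at most $N^c$, a feasible point of the relaxation of value at most $(1+\varepsilon)\mathrm{LP}+N^{-c}$ can be found deterministically in time $N^{1+o(1)}\varepsilon^{-O(1)}$.*

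*(b) Otherwise, consider any system $Bx=d$, $x\in[0,1]^n$, with at most $N$ variables, equations and nonzero entries, whose data are integers of absolute value at most $N^c$. In nearly linear time one can construct a $\Gamma$-energy of size $O(N\log N)$, with unit weights and unary terms in $\{0,1\}$, such that $\mathrm{LP}=0$ if and only if the system is solvable. A feasible point of the relaxation of value $\delta$ yields $x\in[0,1]^n$ with $\|Bx-d\|_\infty\le\delta N^{O(1)}$.*

Thus in case (b) an algorithm as in (a), even with $1+\varepsilon$ replaced by any finite factor, would solve general polynomially bounded linear programs to inverse-polynomial accuracy in almost-linear time.

*Proof of (a).* Constants may depend on $\Gamma$, and we may assume $\varepsilon\ge1/N$. Use the covering form in the first case and the packing form in the second.

For an edge with table $f$, introduce a variable $z_{pq}$ for each positive entry, and write $|z|$ for their sum. Put $\mu_p=y_{ip}-\sum_qz_{pq}$ and $\nu_q=y_{jq}-\sum_pz_{pq}$. By Hall's theorem, $z$ can be completed to a coupling on the zero entries exactly when the following conditions hold:

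- $\mu,\nu\ge0$, and both vanish outside the core;
- for a matching, $\mu_p=\nu_q$ at every zero $(p,q)$;
- for a co-matching, $\mu_p+\nu_q\le1-|z|$ at every nonzero entry $(p,q)$ of the core;
- for a fan formed by row $p$ and column $q$, $\mu_p+\nu_q\ge1-|z|$.

Each condition consists of comparisons with $\bar h=O(|z|)$. Add the cost row, bisect, and apply (7) as before. By (8), the conditions hold for $\varphi(y_i),\varphi(y_j),z$ with error $O(\xi)$, where $\xi=\beta|z|+1/U$.

We check that normalization preserves this bound. A condition involving only one marginal compares it with a quantity of size $O(|z|)$, so the factor $1+O(\beta)$ is harmless. The co-matching conditions survive because $\sigma_i,\sigma_j\ge1-O(1/U)$. The fan conditions survive because $\sigma_i,\sigma_j\le1+O(1/U)$. For a matching, summing the equalities gives $\sigma_i-\sigma_j=O(\xi)$, so these survive too.

By Hoffman's error bound [6], $(\hat y_i,\hat y_j,z)$ is within distance $O(\xi)$ of a point that satisfies all conditions exactly. The optimal coupling cost is Lipschitz in the marginals. At $(\hat y_i,\hat y_j)$ it is therefore at most

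$$\langle f,z\rangle+O(\xi)\le(1+O(\beta))\langle f,z\rangle+O(1/U).$$

Summing over the edges and the unary terms, with $\beta$ a small constant times $\varepsilon$ and $U$ a large power of $N$, proves (a).

*Proof of (b).* Write $Z(a)$ for the set of zeros in row $a$. Consider two configurations, with distinct rows $a,b$ and distinct columns $p,q,r$, in a table or its transpose:

$$\text{(L)}\quad p\in Z(b),\ \ q,r\in Z(a)\setminus Z(b);\qquad\qquad\text{(U)}\quad p\in Z(b)\setminus Z(a),\ \ q,r\in Z(a).$$

*A table without (L) is a matching or a co-matching.* Any two rows of its core satisfy $|Z(a)\setminus Z(b)|\le1$, and so do any two columns. Suppose that it is not a co-matching. Up to transposition, some row $b$ of the core is nonzero in two core columns $q,r$. Choose rows $a,a'$ with $q\in Z(a)$ and $r\in Z(a')$. Then $Z(a)\setminus Z(b)=\{q\}$ and $Z(a')\setminus Z(b)=\{r\}$.

For any $p\in Z(b)$, comparing column $p$ with columns $q$ and $r$ shows that $p\notin Z(a')$ and $p\notin Z(a)$. So $Z(b),Z(a),Z(a')$ are three different singletons. A row with at least two zeros would then have exactly two and would contain all three singletons, which is impossible. Hence every core row has one zero. The condition on columns now gives a matching.

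*A table without (U) is a matching or a fan.* Here any row or column of the core with two zeros consists entirely of zeros. Two such rows, or two such columns, make the whole core zero. If there is exactly one such row, the zero of any other core row lies in an all-zero column, and we obtain a fan. The case of exactly one such column is symmetric. If there are none, we have a matching.

So in case (b) both configurations occur in $\Gamma$. We use unary terms in $\{0,1\}$ to restrict nodes to lists of labels, and consider points of value zero. A node of *type* $(b,a)$ has list $\{a,b\}$, and its *value* is its mass on $b$.

Join a node of this type and value $t$ to a node with list $\{p,q,r\}$. Configuration (L) forces $y_p\ge t$, and configuration (U) forces $y_p\le t$. Each of them permits every distribution with $y_p=t$. By symmetry, these edges are available for all choices of $p,q,r$, with suitable types.

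Next we link different types. Draw an arc from one type to another if some edge forces the first value to be at most the second and permits equality at every value. Restricting the list in (L) gives arcs from $(b,a)$ to both $(p,q)$ and $(p,r)$. Complementing the values gives arcs from both $(q,p)$ and $(r,p)$ to $(a,b)$. Thus types that differ in one coordinate lie in the same weak component, and since $P\ge3$ the digraph is weakly connected. It is finite and, by label symmetry, vertex-transitive, so it is strongly connected. Two chains of edges in opposite directions therefore equate the values of nodes of any two types.

Using (L) and (U) for each of the three labels of one node, we can now impose $t+t'+t''=1$. Reversing a type gives $1-t$, and singleton lists give the constants $0$ and $1$. Hence we can impose $t+t'=t''$ with a gadget of constant size.

The remaining step follows Průša and Werner [11, 12]. Take the least $k$ with $2^k\ge2(N+1)N^c$. Construct $2^{-k}$ by repeated halving, and represent $x_i$ by a value $2^{-k}x_i$, constrained to be at most $2^{-k}$. Move the negative coefficients of each equation to the other side, compute both sides by doubling and adding, and equate them. This takes $O(N\log N)$ gadgets, and all values stay in $[0,1]$.

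At a point of value $\delta$, each gadget holds with error $O(\delta)$. Doubling and rescaling enlarge these errors by a polynomial factor. ∎

**The role of $\kappa$.** The attractive selfish table with $C=(1,0,0)$ is of none of the three types, so its permutations fall under case (b). Multiply the resulting energy by $\kappa$, and replace the zero entries of each $C$ by $1$. The energy does not decrease, and it grows by at most $O(N\log N)$. Taking $\kappa$ to be a large power of $N$ shows that a dependence $\kappa^{o(1)}$ in Theorem 2 would again give an almost-linear algorithm for general linear programs, in the sense above.

**Conclusion.** For nonnegative Potts energies with polynomially bounded weights, the LP bound can be approximated to any fixed relative accuracy, up to an inverse-polynomial additive error, in almost-linear time. This holds for every mixture of attraction and repulsion. The guarantee concerns the relaxation only: deciding whether some labeling has zero energy includes list coloring. The algorithm is theoretical, since the factor $N^{o(1)}$ inherited from [2] is large, and we have not implemented it. We leave open whether a few ordinary graph cuts can replace the dynamic structure, and how Theorem 4 extends to families without label symmetry.
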